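# Why is planning a type of inference?

Claude

*Autonomous unpublished manuscript*

## Abstract

Planning in a finite-horizon Markov decision process can be written as variational inference with a special entropy term (Lázaro-Gredilla et al., 2024). Why should a maximum over policies equal a maximum over arbitrary trajectory distributions? We give an elementary answer. After a rescaling, the factor graph is a constant times a dynamics that may lose probability mass, and every state has an action that loses none. Both optima can then be read off from the constant. The proof consists of one telescoping product and one use of $\log u\le u-1$. It gives the full theorem, including concavity, and shows that every variational maximizer yields an optimal policy.

## 1 Introduction

In the variational view of graphical models, the choice of entropy determines the type of inference. Lázaro-Gredilla et al. (2024, Theorem 1) identified the entropy that corresponds to planning with exponential utility. Their proof transforms one optimization problem into the other. It introduces the joint entropy of a trajectory, trades it for a sum of local entropies, and optimizes the policy away.

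Here we rescale the factor graph so that neither problem requires any further work. One becomes the statement that a probability is at most one. The other becomes Gibbs' inequality, which gives concavity at the same time. The joint entropy never appears, and non-Markov variational distributions need no separate treatment.

## 2 Background

### 2.1 Markov decision processes (MDPs) and notation

Consider an MDP with finite state and action spaces, horizon $T$, initial distribution $P(x_1)$, dynamics $P(x_{t+1}|a_t,x_t)$ and real rewards $R_t(x_t,a_t,x_{t+1})$. Probabilities may be zero. A trajectory consists of $\boldsymbol x=(x_1,\dots,x_T)$ and $\boldsymbol a=(a_1,\dots,a_{T-1})$. For a policy we write $\pi=\prod_{t=1}^{T-1}\pi_t(a_t|x_t)$.

To treat the initial draw as a transition, we add dummy variables $x_0,a_0$, each with a single value. Given a risk parameter $\lambda>0$, the factor graph is $f=\prod_{t=0}^{T-1}f_t(x_t,a_t,x_{t+1})$, where

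$$
f_0=P(x_1),\qquad f_t=P(x_{t+1}|a_t,x_t)\,e^{\lambda R_t(x_t,a_t,x_{t+1})}\quad(t\ge1).
$$

The best exponential utility is

$$
F^{\rm planning}_\lambda=\frac1\lambda\log\max_\pi\sum_{\boldsymbol x,\boldsymbol a}f\,\pi. \tag{1}
$$

### 2.2 Variational inference

Let $q(\boldsymbol x,\boldsymbol a)$ be any distribution over trajectories. Expectations $\langle\cdot\rangle_q$ run over its support, and $\log0=-\infty$. The energy, planning entropy and variational objective are

$$
\begin{aligned}
E_\lambda(q)&=-\langle\log f\rangle_q,\\
H^{\rm planning}(q)&=H_q(x_1)+\sum_{t=1}^{T-1}H_q(x_{t+1}|a_t,x_t)=-\sum_{t=0}^{T-1}\langle\log q(x_{t+1}|x_t,a_t)\rangle_q,\\
F^{\rm planning}_\lambda(q)&=\tfrac1\lambda\big(-E_\lambda(q)+H^{\rm planning}(q)\big).
\end{aligned} \tag{2}
$$

## 3 Methods

### 3.1 Variational inference for standard MDPs

**Theorem 1** (Variational formulation of planning; Lázaro-Gredilla et al., 2024). *The objective $F^{\rm planning}_\lambda(q)$ is concave on the set of all trajectory distributions, and*

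$$
F^{\rm planning}_\lambda=\max_q F^{\rm planning}_\lambda(q).
$$

*If $q$ is any maximizer, then $\pi_t(a_t|x_t)=q(a_t|x_t)$ is an optimal policy, however it is completed at states with $q(x_t)=0$.*

The proof is given in Appendix A. It rests on the following construction.

### 3.2 Rewards as leaky dynamics

A *leaky dynamics* is a family of kernels $k_t(y|x,a)\ge0$, for $0\le t<T$, with $\sum_y k_t(y|x,a)\le1$. We write $K=\prod_{t=0}^{T-1}k_t(x_{t+1}|x_t,a_t)$. An action $a$ is *lossless* at $(t,x)$ if the sum equals one.

Starting from $m_T=1$, define for $t=T-1,\dots,0$

$$
m_t(x)=\max_a\sum_y f_t(x,a,y)\,m_{t+1}(y),\qquad
k^*_t(y|x,a)=\frac{f_t(x,a,y)\,m_{t+1}(y)}{m_t(x)}. \tag{3}
$$

Every $m_t$ is positive, because each row of $f_t$ has a positive entry. Let $Z$ be the number $m_0(x_0)$.

For example, consider a single decision. One action gives $e^{\lambda R}=1$ with certainty, and the other gives $3$ or $1$ with equal probability. Then $Z=2$. Under $k^*$, the first action loses half its mass. The second is lossless and has outcome probabilities $(3/4,1/4)$.

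The proof also gives the exact error of every variational distribution. Below, $\mathrm{KL}(p\|k)=\sum p\log(p/k)$, even when $k$ has mass less than one.

**Corollary 1.1** (Exact gap). *We have $F^{\rm planning}_\lambda=\frac1\lambda\log Z$ and, for every $q$,*

$$
\lambda F^{\rm planning}_\lambda(q)=\log Z-\sum_{t=0}^{T-1}\Big\langle \mathrm{KL}\big(q(\cdot|x_t,a_t)\,\big\|\,k_t^*(\cdot|x_t,a_t)\big)\Big\rangle_q. \tag{4}
$$

Appendix B covers rewards equal to $-\infty$ and infinite state spaces.

## 4 The two proofs and what they require

Table 1 compares our argument with Appendix A of Lázaro-Gredilla et al. (2024).

| Ingredient | Original proof | This proof |
|---|---|---|
| Variational identity on whole trajectories | Cited | Not needed |
| Joint entropy is at most the chain entropy | Implicit | Not needed |
| A Markov chain matches the local marginals of any $q$ | Implicit | Not needed |
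| Gibbs' inequality for one step | Applied to the policy | Applied to the dynamics |
| Separate argument for concavity | Needed, left to the reader | Not needed |
| Telescoping rescaling (3) | Not used | Used |

*Table 1: Ingredients of a complete proof of Theorem 1.*

The implicit steps occur in the fourth equality of the original proof. It replaces the joint entropy of $q$ with the chain entropy $H_q(x_1)+\sum_t H_q(x_{t+1},a_t|x_t)$. These differ when $q$ is not Markov. The replacement is valid under the maximum, but showing this takes an argument in each direction.

That step carries real content. Take one action, three independent fair bits as states, $\lambda=1$, and the non-local reward $\mathbf 1[x_1=x_3]$. The utility is $\log\frac{1+e}2<1$. Yet the objective (2) equals $1$ when $q$ draws $x_1,x_2$ independently and uniformly and sets $x_3=x_1$. Any proof must therefore use the chain structure of $f$. Ours uses it through the cancellation of the $m_t$.

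## 5 Related work

The closest work is Lázaro-Gredilla et al. (2024), to whom the theorem is due. For $\lambda=1$ and a terminal reward, their Section 3.3 obtains the backward messages in (3) and the optimal distribution as a limit of value belief propagation. We take these messages as the starting point. Earlier, Liu and Ihler (2012, Theorem 3.1) gave a variational formula for general *influence diagrams* in terms of the joint entropy. They also use reparameterization to certify the optimality of message-passing fixed points.

The recursion in (3) is *risk-sensitive value iteration* (Howard and Matheson, 1972). We use it only as a definition and invoke no dynamic programming theorem. The rescaling is a multiplicative form of *potential-based reward shaping* (Ng et al., 1999), and bounding a control problem by telescoping a value function is the classical verification argument. On lossless actions, $k^*$ is the *exponentially twisted* dynamics familiar from Todorov (2006) and Chow et al. (2020). The latter analyze Markov variational distributions through Bellman operators. Rosas et al. (2026) relate the risk-sensitive Bellman equation to a KL-penalized choice of the next state.

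Anantharam and Borkar (2017) prove a concave variational formula for the infinite-horizon growth rate on compact spaces, using a nonlinear Krein–Rutman theorem. We do not address that harder setting. The description of conditional entropy as a minimum of cross-entropies is standard, and Nuijten et al. (2026) use it to derive message passing for the planning objective and its active inference extensions.

The individual tools are thus known. Our contribution is the short route through them: once kernels may lose mass, $f/Z$ is itself a competitor in the minimum that describes the planning entropy.

## 6 Discussion

Ordinary variational inference is exact because a factor graph is a constant times a probability distribution. Planning inference is exact for a parallel reason: the factor graph of an MDP is a constant times a leaky dynamics that some policy can follow without loss. In both cases the optimum is determined by the logarithm of the constant.

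## Appendix A. Proof of the variational formulation of planning

We need two facts. The first is immediate from (3), because the $m_t$ cancel in the product:

$$
f=Z\,K^*,\qquad \max_a\sum_y k_t^*(y|x,a)=1. \tag{5}
$$

So $K^*$ is a leaky dynamics with a lossless action at every $(t,x)$.

The second is Gibbs' inequality: for every $q$,

$$
H^{\rm planning}(q)=\min_{K\text{ leaky}}\langle-\log K\rangle_q, \tag{6}
$$

and $K$ attains the minimum exactly when

$$
k_t(\cdot|x_t,a_t)=q(\cdot|x_t,a_t)\quad\text{for all }t\text{ and all }(x_t,a_t)\text{ with }q(x_t,a_t)>0. \tag{7}
$$

To prove it, put $u_t=k_t(x_{t+1}|x_t,a_t)/q(x_{t+1}|x_t,a_t)$ on the support of $q$. Then $\langle u_t\rangle_q\le\sum_{x_t,a_t}q(x_t,a_t)\sum_y k_t(y|x_t,a_t)\le1$, so

$$
H^{\rm planning}(q)+\langle\log K\rangle_q=\sum_t\langle\log u_t\rangle_q\le\sum_t\langle u_t-1\rangle_q\le0.
$$

Equality holds exactly when every $u_t$ equals one on the support of $q$. This is (7), since matching $q(\cdot|x_t,a_t)$ on its support uses all the mass available to $k_t$. The conditionals of $q$, set to zero where undefined, attain the minimum.

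We now prove the theorem.

**Concavity.** The energy is linear in $q$ (with the value $+\infty$ allowed). By (6), the entropy is a minimum of linear functions. Hence the objective is concave.

**The maximum over policies.** Let $\pi^*$ always choose a lossless action. Summing out $x_T,a_{T-1},\dots,a_1,x_1$ in that order gives $\sum K^*\pi\le1$ for every $\pi$, with equality for $\pi^*$. By (5), $\lambda F^{\rm planning}_\lambda=\log Z$.

**The maximum over distributions.** By (5) and (6), every $q$ satisfies

$$
\lambda F^{\rm planning}_\lambda(q)=\log Z+\langle\log K^*\rangle_q+H^{\rm planning}(q)\le\log Z. \tag{8}
$$

Equality holds for $q=K^*\pi^*$. Indeed, this is the law of the process that draws actions from $\pi^*$ and states from the lossless rows of $k^*$, so it satisfies (7). The two maxima therefore agree.

**The policy of a maximizer.** Any maximizer $q$ gives equality in (8), so (7) holds for $k^*$. Let $\pi_t(a_t|x_t)=q(a_t|x_t)$ wherever $q(x_t)>0$. Then $k_0^*(x_1|x_0,a_0)=q(x_1)$ and

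$$
\sum_{x_t,a_t}q(x_t)\,\pi_t(a_t|x_t)\,k_t^*(x_{t+1}|x_t,a_t)=q(x_{t+1}).
$$

Summing forward in time gives $\sum K^*\pi=\sum_{x_T}q(x_T)=1$, so $\pi$ is optimal. $\square$

Corollary 1.1 is the equality in (8), written one time step at a time.

## Appendix B. Hard constraints and infinite state spaces

**Rewards equal to $-\infty$.** Now $m_t(x)$ may vanish. At such states, take each $k_t^*(\cdot|x,a)$ to be any probability distribution. The relation $m_tk_t^*=f_tm_{t+1}$ still holds, and applying it for $t=0,\dots,T-1$ gives (5). If $Z>0$, the proof is unchanged. If $Z=0$, then $f=0$ and both optima are $-\infty$.

**Countable or continuous states.** Let the state space be standard Borel, the action space finite, and the rewards bounded and measurable. Energy and entropy may be infinite separately, so we combine them as in Appendix B of Lázaro-Gredilla et al. (2024):

$$
\lambda F^{\rm planning}_\lambda(q)=\lambda\sum_{t=1}^{T-1}\langle R_t\rangle_q-\sum_{t=0}^{T-1}\mathrm{KL}\big(q(x_t,a_t,x_{t+1})\,\big\|\,q(x_t,a_t)P(x_{t+1}|a_t,x_t)\big).
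$$

This is concave because relative entropy is jointly convex.

Replace sums over states by integrals. The density of $k_t^*$ with respect to $P$ is $e^{\lambda R_t}m_{t+1}/m_t$, with $R_0=0$. The logarithms of these densities are bounded and add up to $\lambda\sum_tR_t-\log Z$, which gives (4). The relative entropy of a probability measure with respect to a measure of mass at most one is nonnegative, and vanishes only when they coincide. Thus the bound in (8) and its equality condition (7) still hold. Choosing the first lossless action makes $\pi^*$ measurable, and the rest of Appendix A applies as written.
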